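# Local Minimization Over Sparse Symmetric Sets in Polynomial Time: Sparse Hulls, Bisection and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a convex function is minimized over the $s$-sparse vectors of a symmetric convex set in $\mathbb{R}^n$, the basic feasible points of Beck and Hallak are exactly the local minimizers. We ask how hard it is to find one. The search procedure designed for this task can take exponentially many steps, even for least squares over the unit-simplex. We show that the task is nevertheless tractable. For a differentiable strictly convex objective and any permutation-invariant closed convex set, an exact local minimizer that is no worse than a prescribed feasible point can be found by solving $O(s^3\log n)$ convex problems. For nonnegative or sign-invariant sets, $O(s\log n)$ problems suffice. This gives a polynomial time algorithm for quadratic objectives over polyhedra. The method rests on a structural result: at most $\lceil s/2\rceil$ local minimizers have fewer than $s$ nonzeros, and each of them solves an explicit convex problem. We also treat objectives that are not strictly convex, and show that the task becomes NP-hard if either symmetry or differentiability is dropped.

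## 1 Introduction

### 1.1 Problem Formulation

Global optimization under a sparsity constraint is NP-hard, so most methods aim at points that satisfy a necessary optimality condition. Much is known about the relative strength of these conditions, and much less about the cost of satisfying one exactly. We study this cost for local optimality in the problem

$$(P)\qquad \min\{f(\mathbf{x}) : \mathbf{x}\in C_s\cap B\},\qquad C_s=\{\mathbf{x}\in\mathbb{R}^n:\|\mathbf{x}\|_0\le s\},$$

where $1\le s<n$ and $\|\mathbf{x}\|_0$ is the number of nonzero entries of $\mathbf{x}$. Unless stated otherwise, three assumptions are in force.

**[A]** $f:\mathbb{R}^n\to\mathbb{R}$ is convex and continuously differentiable.

**[B]** $B$ is closed, convex and invariant under permutations of the coordinates, and $C_s\cap B\neq\emptyset$.

**[C]** Either the level sets of $f$ on $B$ are bounded, or $f$ is a lower bounded quadratic function and $B$ is a polyhedron.

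Assumption [C] only ensures that our subproblems attain their minima. Following Beck and Hallak [3], we call a permutation-invariant set *type-1 symmetric*. It is *nonnegative* if it lies in $\mathbb{R}^n_+$, and *type-2 symmetric* if it is also invariant under sign changes of individual coordinates.

A natural way to look for a local minimizer is to fix $s$ indices and solve the resulting convex problem. This succeeds if the solution has $s$ nonzeros. Otherwise new indices may enter, the next solution may again have fewer than $s$ nonzeros, and so on. Our question is whether this process can be long and, if so, whether it can be bypassed.

### 1.2 Literature Review

Beck and Eldar [2] introduced a hierarchy of optimality conditions for $B=\mathbb{R}^n$, and Beck and Hallak [3] extended it to symmetric sets. Its first level is *basic feasibility*, which under [A] coincides with local optimality. For nonnegative and type-2 sets, the *basic feasible search* (BFS) of [3] turns any feasible point into a basic feasible point that is no worse. The coordinate-wise methods of [3] call BFS in every iteration, and it remains a component of recent methods [11]. Its finiteness is proved in [3] by counting supports, which gives a bound of order $\binom ns$.

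Later guarantees are mostly asymptotic or approximate. Accumulation points of the methods in [4, 14, 18] satisfy basic feasibility or stronger conditions, and the method in [17] reaches an approximate basic feasibility inequality in $O(\varepsilon^{-2})$ steps. These results allow nonconvex objectives, for which finding a local minimizer over a polytope is NP-hard even without sparsity [1]. For convex objectives, we know of no earlier polynomial bound for computing an exact local minimizer of (P), even for least squares over the unit-simplex.

Our bounds are collected in Table 1. They do not depend on any condition number or on the sizes of the nonzero entries. The convex problems may involve more than $s$ variables, but they have compact formulations, so the polynomial bounds become polynomial running times when $f$ is quadratic and $B$ is polyhedral. In contrast, we show that BFS can need $2^{\Omega(n)}$ iterations.

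| set $B$ | objective $f$ | no worse than a given point | number of convex problems |
|---|---|---|---|
| any type-1 | strictly convex | ✓ | $O(s^3\log n)$ |
| nonneg. type-1 or type-2 | strictly convex | ✓ | $O(s\log n)$ |
| nonneg. type-1 or type-2 | strictly convex on any $2s$ coordinates | ✓ | $O(s^2\log n)$ |
| nonneg. type-1 or type-2 | convex | | $O(s^2\log n)$ |
| nonneg. type-1 or type-2 | convex | ✓ | $O(s^2\log n)+s^{O(\log s)}$ |

Table 1: The cost of an exact local minimizer of (P).

Several ingredients come from earlier work.

- The description of convex hulls by majorization is due to Kim, Tawarmalani and Richard [10].
- For nonnegative and type-2 sets, our structural theorem is essentially a reformulation of [3, Theorems 5.5 and 5.6]. It parallels the global optimality of rank-deficient local minimizers in semidefinite optimization [8].
- Our counting arguments borrow from combinatorial linear programming: the enforced constraints of [16], a pigeonhole argument in the spirit of [5], and the recursion of Kalai and Kleitman [9].
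- Exponential examples for related active set methods appear in [6, 7]. In particular, Disser and Mosis [7] transfer lower bounds from the simplex method to the methods of Wolfe and of Lawson and Hanson. Our example for BFS rests on the same idea.

### 1.3 Paper Layout

Section 2 contains background material. Section 3 describes the local minimizers that have fewer than $s$ nonzeros. The main algorithm is presented and analyzed in Section 4, and Section 5 deals with objectives that are not strictly convex. Section 6 contains the exponential example and the hardness results.

### 1.4 Notation

We write $[n]=\{1,\ldots,n\}$ and $I_1(\mathbf{x})=\{i:x_i\ne0\}$. The support of $\mathbf{x}$ is *full* if $\|\mathbf{x}\|_0=s$ and *incomplete* if $\|\mathbf{x}\|_0<s$. A *super support* of $\mathbf{x}$ is a set $T\supseteq I_1(\mathbf{x})$ with $|T|=s$. For $D\subseteq\mathbb{R}^n$ and $U\subseteq[n]$, we set

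$$D[U]=\{\mathbf{x}\in D: I_1(\mathbf{x})\subseteq U\}.$$

The unit vectors are $\mathbf{e}_i$, the all-ones vector is $\mathbf{1}$, and the unit-simplex is $\Delta_n$. Absolute values and signs of vectors are taken entrywise.

## 2 Mathematical Preliminaries

### 2.1 Local Minimizers and Basic Feasibility

For an index set $U$ with $|U|\ge s$, consider the restricted problem

$$(P_U)\qquad\min\{f(\mathbf{x}):\mathbf{x}\in C_s\cap B[U]\}.$$

**Lemma 2.1.** *The following are equivalent for a feasible point $\mathbf{x}$ of $(P_U)$.*

*(a) $\mathbf{x}$ is a local minimizer of $(P_U)$.*

*(b) $\mathbf{x}$ minimizes $f$ over $B[T]$ for each of its super supports $T\subseteq U$.*

*(c) $\nabla f(\mathbf{x})^T(\mathbf{y}-\mathbf{x})\ge0$ for each such $T$ and all $\mathbf{y}\in B[T]$.*

*Proof.* The support of any vector sufficiently close to $\mathbf{x}$ contains $I_1(\mathbf{x})$. Hence, near $\mathbf{x}$, the feasible set is the union of the finitely many convex sets $B[T]$ in (b). On each of them, local optimality, global optimality and stationarity coincide. □

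For $U=[n]$, condition (c) is basic feasibility as defined in [3]. We will often use one consequence of the lemma: if $\mathbf{x}$ has a full support and minimizes $f$ over $B[I_1(\mathbf{x})]$, then it is a local minimizer of $(P_U)$ for *every* $U\supseteq I_1(\mathbf{x})$.

### 2.2 Majorization

We write $\mathbf{x}\prec\mathbf{u}$ if, for every $j$, the sum of the $j$ largest entries of $\mathbf{x}$ is at most the corresponding sum for $\mathbf{u}$, with equality for $j=n$. The next result is classical [15].

**Lemma 2.2.** *The following are equivalent: (a) $\mathbf{x}\prec\mathbf{u}$; (b) $\mathbf{x}$ is a convex combination of permutations of $\mathbf{u}$; (c) $\sum_i\varphi(x_i)\le\sum_i\varphi(u_i)$ for every convex $\varphi:\mathbb{R}\to\mathbb{R}$.*

By linear programming duality, the sum of the $j$ largest entries of $\mathbf{x}$ is at most $\alpha$ if and only if

$$\mathbf{x}\le\mu\mathbf{1}+\mathbf{t}\quad\text{and}\quad j\mu+\mathbf{1}^T\mathbf{t}\le\alpha\qquad\text{for some }\mu\in\mathbb{R},\ \mathbf{t}\ge\mathbf{0}.\tag{2.1}$$

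## 3 Local Minimizers with an Incomplete Support

A local minimizer of $(P_U)$ can fail to be a local minimizer of (P) only if its support is incomplete. This section shows that such points solve one of a few convex problems.

### 3.1 Sparse Hulls

**Definition 3.1 (sparse hulls).** *For $k=0,\ldots,s$, let $X_k$ be the set of vectors in $B$ with at most $k$ positive and at most $s-k$ negative entries. The **sparse hulls** of $B$ are $H_k=\operatorname{conv}X_k$ and $H=\operatorname{conv}(C_s\cap B)$.*

All these sets lie in $B$. The sorted members of $X_k$ form the closed convex set

$$D_k=\{\mathbf{u}\in B: u_1\ge\cdots\ge u_n,\ \ u_{k+1}=\cdots=u_{n-s+k}=0\}.$$

The two representations in the next lemma are special cases of results in [10]. We include the short proofs.

**Lemma 3.1 (sparse hull lemma).** *Let $|U|\ge s$.*

*(a) $H_k=\{\mathbf{x}:\mathbf{x}\prec\mathbf{u}\text{ for some }\mathbf{u}\in D_k\}$. This set is closed, and $H_k[U]=\operatorname{conv}(X_k[U])$.*

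*(b) If $B$ is nonnegative, then $H=H_s$. If $B$ is type-2 symmetric, then*

$$H=\{\mathbf{x}:|\mathbf{x}|\in H_s\}=\{\mathbf{x}:|\mathbf{x}|\le\mathbf{z}\text{ for some }\mathbf{z}\in H_s\}.$$

*In both cases $H$ is closed and $H[U]=\operatorname{conv}(C_s\cap B[U])$.*

*Proof.* (a) For sorted $\mathbf{u}$, the condition $\mathbf{x}\prec\mathbf{u}$ is jointly convex in $(\mathbf{x},\mathbf{u})$. The set on the right is therefore convex. It contains $X_k$, and it is contained in $H_k$ by Lemma 2.2.

To prove closedness, let $\mathbf{x}\prec\mathbf{u}\in D_k$, and let $\beta$ be the sum of the positive entries of $\mathbf{x}$. Define $\mathbf{u}'$ by

$$u'_1+\cdots+u'_j=\min\{u_1+\cdots+u_j,\ \beta\},\qquad j=0,\ldots,n.$$

The right-hand side is concave in $j$ and constant for $k\le j\le n-s+k$. Thus $\mathbf{u}'$ is sorted and has the zeros required in $D_k$. Moreover, $\mathbf{x}\prec\mathbf{u}'\prec\mathbf{u}$, so $\mathbf{u}'\in D_k$, and $\|\mathbf{u}'\|_1\le2\beta-\mathbf{1}^T\mathbf{x}=\|\mathbf{x}\|_1$. A convergent sequence in $H_k$ therefore has a bounded sequence of majorants in $D_k$. Passing to a subsequence shows that its limit lies in $H_k$.

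Finally, let $\mathbf{x}\in H_k[U]$. Since $|U|\ge s$, a majorant of $\mathbf{x}$ in $D_k$ can be permuted into a vector $\mathbf{u}\in X_k[U]$. Cancelling the terms $\varphi(0)$ indexed outside $U$ in Lemma 2.2(c) shows that majorization also holds between the subvectors indexed by $U$. Hence $\mathbf{x}\in\operatorname{conv}(X_k[U])$. The opposite inclusion is clear.

(b) In the nonnegative case, $X_s=C_s\cap B$. In the type-2 case, multiplying coordinates by factors in $[0,1]$ preserves $X_s$, and hence $H_s$. So the two displayed sets agree. The second is convex and contains $C_s\cap B$, while the first is closed and lies in $H$ by sign invariance. The formula for $H[U]$ follows by setting the coordinates outside $U$ to zero in every term of a convex combination. □

For the nonnegative orthant, the unit-simplex and the $l_1$ ball, $H$ is simply $B$.

### 3.2 From Local to Global Optimality

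Let $\mathbf{x}$ be a feasible point of $(P_U)$ with an incomplete support. Set $\mathbf{g}=-\nabla f(\mathbf{x})$ and $\delta=s-\|\mathbf{x}\|_0\ge1$, and list $U\setminus I_1(\mathbf{x})$ in non-ascending order of $g_j$. For $a=0,\ldots,\delta$, let $T_a$ consist of $I_1(\mathbf{x})$ together with the first $a$ and the last $\delta-a$ indices of the list.

**Theorem 3.1 (type-1 local-to-global theorem).** *The point $\mathbf{x}$ is a local minimizer of $(P_U)$ if and only if it minimizes $f$ over $B[T_a]$ for $a=0,\ldots,\delta$. In this case it minimizes $f$ over $H_k[U]$ for every $k$ such that $\mathbf{x}\in X_k$.*

*Proof.* Necessity follows from Lemma 2.1. Conversely, suppose that $\mathbf{x}$ minimizes $f$ over every $B[T_a]$, so that

$$\mathbf{g}^T\mathbf{y}\le\mathbf{g}^T\mathbf{x}\qquad\text{for all }\mathbf{y}\in B[T_a],\ a=0,\ldots,\delta.\tag{3.1}$$

Let $i\in I_1(\mathbf{x})$, and let $j$ be the first or the last index of the list. Swapping the entries $i$ and $j$ of $\mathbf{x}$ gives a point of $B[T_\delta]$ or $B[T_0]$, and (3.1) yields $x_i(g_i-g_j)\ge0$. Consequently, $U$ can be put in non-ascending order of $g_j$ so that the positive entries of $\mathbf{x}$ come first, the list comes next, and the negative entries come last.

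Let $\mathbf{x}$ have $p$ positive and $q$ negative entries, and suppose that $\mathbf{x}\in X_k$, that is, $p\le k\le s-q$. Then $T_{k-p}$ consists of the first $k$ and the last $s-k$ indices of $U$ in this order. Given $\mathbf{y}\in X_k[U]$, sort its entries on $U$ in the same order. The result $\mathbf{y}'$ lies in $B[T_{k-p}]$. By the rearrangement inequality and (3.1),

$$\mathbf{g}^T\mathbf{y}\le\mathbf{g}^T\mathbf{y}'\le\mathbf{g}^T\mathbf{x}.$$

By Lemma 3.1(a), the inequality $\mathbf{g}^T\mathbf{y}\le\mathbf{g}^T\mathbf{x}$ extends to all $\mathbf{y}\in H_k[U]$. Since $f$ is convex, $\mathbf{x}$ minimizes $f$ over $H_k[U]$.

It remains to prove local optimality. A feasible point $\mathbf{y}$ close to $\mathbf{x}$ has the same signs as $\mathbf{x}$ on $I_1(\mathbf{x})$. If $k$ is its number of positive entries, then both $\mathbf{x}$ and $\mathbf{y}$ belong to $X_k[U]$, and hence $f(\mathbf{y})\ge f(\mathbf{x})$. □

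For the two smaller classes of sets, one super support and one hull suffice. Let $T^*=T_\delta$ if $B$ is nonnegative. If $B$ is type-2 symmetric, let $T^*$ consist of $I_1(\mathbf{x})$ and $\delta$ indices of $U\setminus I_1(\mathbf{x})$ with the largest values of $|g_j|$.

**Theorem 3.2 (cf. [3, Theorems 5.5 and 5.6]).** *Let $B$ be nonnegative or type-2 symmetric. Then $\mathbf{x}$ is a local minimizer of $(P_U)$ if and only if it minimizes $f$ over $B[T^*]$. In this case it minimizes $f$ over $H[U]$.*

*Proof.* Since $H[U]$ contains the feasible set of $(P_U)$, it suffices to show that optimality over $B[T^*]$ implies optimality over $H[U]$. In the nonnegative case, the previous proof applies with $q=0$ and $k=s$, and it uses only $T_\delta$.

In the type-2 case, let $i\in I_1(\mathbf{x})$ and $j\in T^*\setminus I_1(\mathbf{x})$. Both points $\mathbf{x}-x_i\mathbf{e}_i\pm x_i\mathbf{e}_j$ lie in $B[T^*]$. Stationarity gives $|x_i||g_j|\le x_ig_i$, so $|g_j|\le|g_i|$. Thus $T^*$ carries the $s$ largest values of $|\mathbf{g}|$ on $U$. Any $\mathbf{y}\in C_s\cap B[U]$ can therefore be moved into $B[T^*]$ by a permutation and sign changes without decreasing $\mathbf{g}^T\mathbf{y}$. Hence $\mathbf{g}^T\mathbf{y}\le\mathbf{g}^T\mathbf{x}$, and Lemma 3.1(b) completes the proof. □

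### 3.3 A Common Framework

Table 2 assigns to each class of sets a family $\mathcal{K}$ of $r$ hulls and at most $\theta$ *test supports*.

| set $B$ | family $\mathcal{K}$ | $r$ | test supports | $\theta$ |
|---|---|---|---|---|
| nonneg. type-1 or type-2 | $\{H\}$ | $1$ | $T^*$ | $1$ |
| any other type-1 | $\{H_k:k\text{ odd}\}$ | $\lceil s/2\rceil$ | $T_0,\ldots,T_\delta$ | $s+1$ |

Table 2: Hulls and test supports.

For a feasible point $\mathbf{x}$ of $(P_U)$ with an incomplete support, $\operatorname{STEP}(\mathbf{x},U)$ denotes the best point found by minimizing $f$ over $B[T]$ for each test support $T$.

**Corollary 3.1.** *For every $U$ with $|U|\ge s$:*

*(i) Each local minimizer of $(P_U)$ with an incomplete support minimizes $f$ over $K[U]$ for some $K\in\mathcal{K}$.*

*(ii) $f(\operatorname{STEP}(\mathbf{x},U))\le f(\mathbf{x})$, with equality only if $\mathbf{x}$ is a local minimizer of $(P_U)$.*

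*In particular, if $f$ is strictly convex, then at most $\lceil s/2\rceil$ local minimizers of (P) have an incomplete support.*

*Proof.* If $p+q<s$, then the interval $[p,s-q]$ contains an odd integer. All claims now follow from Theorems 3.1 and 3.2. □

**Example 3.1 (the bound $\lceil s/2\rceil$ is sharp).** Let $n=2s$. Let $B$ be the convex hull of the vectors in $\{0,\pm1\}^n$ that have exactly $s-1$ nonzeros and an even number of positive entries; we call these vectors generators. Take $f(\mathbf{x})=\frac12\|\mathbf{x}-\mathbf{b}\|^2$, where $b_i=-b_{n+1-i}=M+s-i$ for $i\le s$ and $M\ge1$.

For even $p\in\{0,\ldots,s-1\}$, let $\mathbf{v}^p$ equal $1$ on the first $p$ coordinates, $-1$ on the last $s-1-p$, and $0$ elsewhere. The vector $\mathbf{g}=\mathbf{b}-\mathbf{v}^p$ is non-ascending, and $\mathbf{g}-M\operatorname{sign}(\mathbf{b})$ does not depend on $M$. Let $T$ be a super support of $\mathbf{v}^p$. For large $M$, the maximum of $\mathbf{g}^T\mathbf{y}$ over the polytope $B[T]$ is attained on the face $\operatorname{sign}(\mathbf{b})^T\mathbf{y}=s-1$.

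A point of this face is a convex combination of generators whose signs agree with those of $\mathbf{b}$. No cancellation occurs, so these generators are supported in $T$. Each omits one index of $T$, so by parity it has exactly $p$ positive entries and is a permutation of $\mathbf{v}^p$. By the rearrangement inequality, $\mathbf{v}^p$ attains the maximum. Hence all $\lceil s/2\rceil$ points $\mathbf{v}^p$ are local minimizers.

## 4 Algorithms I: Strictly Convex Objectives

### 4.1 The Bisection Search

In this section $f$ is strictly convex. Given $U$ with $|U|\ge s$, minimize $f$ over each nonempty set $K[U]$, $K\in\mathcal{K}$, and keep the minimizers that have an incomplete support. These points are feasible for $(P_U)$. Let $\mathbf{y}(U)$ be the best of them and let $w(U)$ be its value, with $w(U)=\infty$ if none is kept. Since the minimizers are unique, Corollary 3.1(i) gives

$$f(\mathbf{x})\ge w(U)\quad\text{for every local minimizer }\mathbf{x}\text{ of }(P_U)\text{ with an incomplete support.}\tag{4.1}$$

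Thus a feasible point $\mathbf{x}$ with $f(\mathbf{x})<w(U)$ certifies that the indices outside $U$ can be discarded: every local minimizer of $(P_U)$ that is no worse than $\mathbf{x}$ has a full support. The method shrinks $U$ while maintaining such a certificate. We state it for an arbitrary initial index set $U_0$. Problem (P) corresponds to $U_0=[n]$.

---

**Algorithm 1: Bisection search**

**Input:** $U_0\subseteq[n]$ with $|U_0|\ge s$, and $\mathbf{x}^0\in C_s\cap B[U_0]$.

**Output:** a local minimizer of $(P_{U_0})$ with value at most $f(\mathbf{x}^0)$.

**Initialization:** set $U=U_0$ and $\mathbf{x}=\mathbf{x}^0$. If $w(U)\le f(\mathbf{x})$, set $\mathbf{x}=\operatorname{STEP}(\mathbf{y}(U),U)$, and if now $f(\mathbf{x})=w(U)$, return $\mathbf{y}(U)$.

**General Step** ($t=1,2,\ldots$)

1. Choose a super support $T\subseteq U$ of $\mathbf{x}$, and replace $\mathbf{x}$ by the minimizer of $f$ over $B[T]$. If its support is full, return $\mathbf{x}$.
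2. Form a chain $T=V_0\subset V_1\subset\cdots\subset V_m=U$ by adding one index at a time. Find by bisection an $\ell$ such that
$$w(V_{\ell-1})\le f(\mathbf{x})<w(V_\ell).$$
3. Set $\mathbf{y}^t=\mathbf{y}(V_{\ell-1})$, $U=V_\ell$ and $\mathbf{x}=\operatorname{STEP}(\mathbf{y}^t,U)$.

---

### 4.2 Analysis

**Theorem 4.1 (main theorem).** *Let $f$ be strictly convex on the subspace of vectors supported in $U_0$. Then Algorithm 1 is well defined and returns a local minimizer of $(P_{U_0})$ with value at most $f(\mathbf{x}^0)$. It solves at most*

$$(rs+1)\big(r\lceil\log_2n\rceil+r+\theta+1\big)$$

*convex problems. This number is $O(s^3\log n)$ for every type-1 symmetric set, and it equals $(s+1)(\lceil\log_2n\rceil+3)$ for nonnegative and type-2 symmetric sets.*

*Proof.* We first show that every general step begins with

$$\mathbf{x}\in C_s\cap B[U],\qquad f(\mathbf{x})\le f(\mathbf{x}^0),\qquad f(\mathbf{x})<w(U).\tag{4.2}$$

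By Corollary 3.1(ii), the initialization either returns a correct output or establishes (4.2). Step 1 preserves (4.2), and a point returned there is correct by Lemma 2.1.

If step 1 does not return, then $\mathbf{x}$ is a local minimizer of $(P_T)$ with an incomplete support. By (4.1) and (4.2),

$$w(V_0)\le f(\mathbf{x})<w(V_m).$$

Bisection maintains two positions $\alpha<\beta$ with $w(V_\alpha)\le f(\mathbf{x})<w(V_\beta)$, replacing one of them by the midpoint until they are adjacent. This needs no monotonicity of $w$, so step 2 is well defined.

In step 3, the point $\mathbf{y}^t$ has an incomplete support and satisfies $f(\mathbf{y}^t)\le f(\mathbf{x})<w(V_\ell)$. By (4.1), it is not a local minimizer of $(P_{V_\ell})$, so STEP strictly improves it. This restores (4.2) and shows that

$$f(\mathbf{y}^1)>f(\mathbf{y}^2)>\cdots.\tag{4.3}$$

We now count the completed general steps. In step $t$, write $W_t=V_{\ell-1}$ and $V_\ell=W_t\cup\{i_t\}$. Choose $K_t\in\mathcal{K}$ such that $\mathbf{y}^t$ minimizes $f$ over $K_t[W_t]$. Suppose that $t<t'$ and $K_t=K_{t'}$. Since $U$ never grows, $\mathbf{y}^{t'}\in K_t[W_t\cup\{i_t\}]$. By (4.3), $\mathbf{y}^{t'}\notin K_t[W_t]$. Therefore

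$$i_t\in I_1(\mathbf{y}^{t'}).\tag{4.4}$$

On the other hand, $i_{t'}\notin I_1(\mathbf{y}^{t'})$, so $i_t\ne i_{t'}$. Consequently, if $N$ steps share the same hull, then the point $\mathbf{y}^{t'}$ of the last one has at least $N-1$ nonzeros. Its support is incomplete, so $N\le s$. Hence at most $rs$ general steps are completed.

Each completed step solves one problem in step 1 and at most $\theta$ problems in step 3. It evaluates $w$ at most $\lceil\log_2n\rceil+1$ times, at a cost of $r$ problems each. The initialization and the last execution of step 1 together solve at most $r+\theta+1$ problems. □

### 4.3 Polynomial Running Time

**Corollary 4.1.** *Let $f$ be a strictly convex quadratic function with rational coefficients. Let $B$ be a type-1 symmetric polyhedron given by rational linear inequalities, possibly with auxiliary variables. Given a rational $\mathbf{x}^0\in C_s\cap B$, an exact local minimizer of (P) with value at most $f(\mathbf{x}^0)$ can be computed in polynomial time.*

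*Proof.* By Lemma 3.1 and (2.1), each subproblem is a convex quadratic program of polynomial size. Its data depend only on the input, an index set and the choice of a hull, so encoding lengths do not grow during the run. Rational convex quadratic programs can be solved exactly in polynomial time [13]. □

This covers sparse index tracking over the unit-simplex with a sample matrix of full column rank. It also covers long-short portfolios with a budget constraint, common position bounds and a bound on $\|\mathbf{x}\|_1$.

The proof of Theorem 4.1 uses symmetry only through Corollary 3.1. The method therefore extends to other sets with properties (i) and (ii). One example is the feasible set of the Markowitz model with a prescribed return.

**Corollary 4.2.** *For every fixed $m$, the conclusion of Corollary 4.1 also holds for $B=\{\mathbf{x}\ge\mathbf{0}:\mathbf{E}\mathbf{x}=\mathbf{h}\}$, where $\mathbf{E}\in\mathbb{Q}^{m\times n}$ and $\mathbf{h}\in\mathbb{Q}^m$ are arbitrary.*

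*Proof.* For each set of at most $m$ columns of $\mathbf{E}$, let $F$ index all columns in their span. Let $\mathcal{K}$ consist of the resulting sets $B[F]$, so that $r\le(n+1)^m$.

To prove (i), let $\mathbf{x}$ be a local minimizer of $(P_U)$ with an incomplete support $S$, and let $F$ index the columns spanned by those in $S$. For each $j\in(F\cap U)\setminus S$, there is a vector $\mathbf{d}^j\in\ker\mathbf{E}$ supported in $S\cup\{j\}$ with $d^j_j=1$. It is a feasible direction, so $\nabla f(\mathbf{x})^T\mathbf{d}^j\ge0$. For $\mathbf{y}\in B[F\cap U]$, the vector $\mathbf{y}-\mathbf{x}-\sum_jy_j\mathbf{d}^j$ lies in $\ker\mathbf{E}$ and is supported in $S$, so it is a feasible direction as well. Hence $\nabla f(\mathbf{x})^T(\mathbf{y}-\mathbf{x})\ge0$.

For (ii), let $\mathbf{x}$ be a feasible point with an incomplete support $S$. Let STEP minimize $f$ over $B[S\cup J]$ for all $J\subseteq U\setminus S$ with $|J|\le\min\{m+1,s-|S|\}$. If $\mathbf{x}$ is not a local minimizer of $(P_U)$, then some $\mathbf{d}$ supported in a super support inside $U$ satisfies $\mathbf{E}\mathbf{d}=\mathbf{0}$, $\nabla f(\mathbf{x})^T\mathbf{d}=-1$ and $d_j\ge0$ for $j\notin S$. By Carathéodory's theorem, $\mathbf{d}$ can be chosen with at most $m+1$ nonzeros outside $S$. Thus STEP strictly improves $\mathbf{x}$. □

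## 5 Algorithms II: General Convex Objectives

Without strict convexity, a hull problem may have both sparse and dense minimizers. A solver may return a dense one, and then (4.1) can fail. The methods of this section use only the optimal values

$$v(U)=\min\{f(\mathbf{x}):\mathbf{x}\in H[U]\}.$$

Throughout the section, $B$ is nonnegative or type-2 symmetric.

### 5.1 Block Elimination

**Lemma 5.1 (elimination lemma).** *Let $Z_0,\ldots,Z_s$ be disjoint nonempty subsets of $U$, and let $Z_j$ minimize $v(U\setminus Z_j)$ among them. Then every local minimizer of $(P_{U\setminus Z_j})$ is a local minimizer of $(P_U)$.*

*Proof.* Each set $U\setminus Z_l$ has at least $s$ elements. Let $\mathbf{x}$ be a local minimizer of $(P_{U\setminus Z_j})$. If its support is full, Lemma 2.1 applies. Otherwise $f(\mathbf{x})=v(U\setminus Z_j)$ by Theorem 3.2. Every feasible point $\mathbf{y}$ of $(P_U)$ vanishes on some block $Z_l$, and so $f(\mathbf{y})\ge v(U\setminus Z_l)\ge f(\mathbf{x})$. □

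---

**Algorithm 2: Block elimination**

**Input:** $S\subseteq[n]$.

**Output:** $U\supseteq S$ with $s\le|U|\le|S|+s$, such that every local minimizer of $(P_U)$ is a local minimizer of (P).

1. Set $U=[n]$.
2. While $|U\setminus S|>s$, split $U\setminus S$ into $s+1$ blocks whose sizes differ by at most one, and delete from $U$ the block chosen in Lemma 5.1.
3. Return $U$.

---

Each pass solves $s+1$ problems and removes at least a fraction $1/(2s+2)$ of $U\setminus S$. Algorithm 2 therefore solves $O(s^2\log n)$ convex problems.

**Theorem 5.1.** *A local minimizer of (P) can be found by solving $O(s^2\log n)$ convex problems. If $f$ is strictly convex on every coordinate subspace of dimension at most $2s$, then the same bound holds for finding one that is no worse than a given $\mathbf{x}^0\in C_s\cap B$.*

*Proof.* For the first claim, run Algorithm 2 with $S=\emptyset$. Then $|U|=s$, and any minimizer of $f$ over $B[U]$ solves $(P_U)$. For the second claim, take $S=I_1(\mathbf{x}^0)$. Then $|U|\le2s$, and Theorem 4.1 applies with $U_0=U$. □

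For $f(\mathbf{x})=\|\mathbf{A}\mathbf{x}-\mathbf{b}\|^2$, the extra hypothesis says that any $2s$ columns of $\mathbf{A}$ are linearly independent. This is the usual identifiability condition in compressed sensing.

### 5.2 A Recursive Search

We now obtain the descent guarantee for every convex objective, at a quasi-polynomial cost. For $R\subseteq U$, call a feasible point of $(P_U)$ an *exit* for $(U,R)$ if it is a local minimizer of $(P_U)$ or has a zero entry in $U\setminus R$. An exit for $(U,U)$ is thus a local minimizer.

---

**Algorithm 3: Recursive search** $\operatorname{REC}(U,R,\mathbf{x})$

**Input:** $R\subseteq U$ with $|U|\ge s$, and $\mathbf{x}\in C_s\cap B[U]$.

**Output:** an exit for $(U,R)$ with value at most $f(\mathbf{x})$.

1. If $\mathbf{x}$ has a zero in $U\setminus R$, return $\mathbf{x}$. If $|U|=s$, return a minimizer of $f$ over $B[U]$.
2. Set $W=\emptyset$. While $|W|\le|R|/2$:

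   (a) Compute $\mathbf{y}=\operatorname{REC}(U,W,\mathbf{x})$.

   (b) If $y_j=0$ for some $j\in R\setminus W$, add one such $j$ to $W$ and store $\mathbf{x}^j=\mathbf{y}$. Otherwise, return $\mathbf{y}$.
3. Choose $i\in\operatorname{argmin}_{j\in W}v(U\setminus\{j\})$, and compute $\mathbf{y}=\operatorname{REC}(U\setminus\{i\},R\setminus\{i\},\mathbf{x}^i)$. If $\mathbf{y}$ has a zero in $U\setminus R$ or a full support, return $\mathbf{y}$.
4. Compute $\mathbf{z}=\operatorname{STEP}(\mathbf{y},U)$. If $f(\mathbf{z})=f(\mathbf{y})$, return $\mathbf{y}$.
5. Return $\operatorname{REC}(U,R\setminus W,\mathbf{z})$.

---

**Theorem 5.2.** *For every convex $f$ and every $\mathbf{x}^0\in C_s\cap B$, a local minimizer of (P) with value at most $f(\mathbf{x}^0)$ can be found by solving $O(s^2\log n)+(2s+2)^{2\log_2s+4}$ convex problems.*

*Proof.* We prove that Algorithm 3 is correct by induction on $m=|R|$. The points returned in step 1 are correct. If step 1 does not return, then $|U|>s$ and $\mathbf{x}$ has a zero in $R$. Hence $m\ge1$, and every recursive call has a smaller second argument. All points produced have value at most $f(\mathbf{x})$.

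A point returned in step 2 is an exit for $(U,W)$ with no zero in $R\setminus W$, so it is an exit for $(U,R)$.

In step 3, a point $\mathbf{y}$ with no zero in $U\setminus R$ is a local minimizer of $(P_{U\setminus\{i\}})$. If its support is full, it is also a local minimizer of $(P_U)$. If step 4 is reached, then $f(\mathbf{y})=v(U\setminus\{i\})$ by Theorem 3.2. A point returned in step 4 is correct by Corollary 3.1(ii).

In step 5, the choice of $i$ gives

$$f(\mathbf{z})<v(U\setminus\{j\})\qquad\text{for all }j\in W.$$

The point returned there is no worse than $\mathbf{z}$, so it has no zero in $W$. It is an exit for $(U,R\setminus W)$, and therefore also for $(U,R)$.

Let $N(m)\ge1$ be the worst-case number of convex problems when $|R|\le m$, so that $N(0)=1$. Steps 2 and 5 make at most $\lfloor m/2\rfloor+2$ calls, each with a second argument of size at most $\lfloor m/2\rfloor$. Steps 3 and 4 solve at most $\lfloor m/2\rfloor+2$ problems and make one call of size at most $m-1$. Thus

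$$N(m)\le N(m-1)+(m+4)N(\lfloor m/2\rfloor).$$

Summing gives $N(m)\le(m+2)^2N(\lfloor m/2\rfloor)$, and hence $N(m)\le(m+2)^{2\log_2m+2}$ for $m\ge1$.

Finally, run Algorithm 2 with $S=I_1(\mathbf{x}^0)$, so that $|U|\le2s$, and call $\operatorname{REC}(U,U,\mathbf{x}^0)$. □

**Remark 5.1.** We do not know whether the bound in Theorem 5.2 can be made polynomial, or whether the results of this section extend to all type-1 symmetric sets.

## 6 Lower Bounds

### 6.1 The Basic Feasible Search

On a nonnegative set, an iteration of BFS [3, Algorithm 5] completes the current support to $s$ indices by adding those with the smallest partial derivatives. It then minimizes $f$ over this super support. The method stops when the value no longer decreases. In the following instance, BFS imitates the simplex method on a cube of Klee–Minty type [12].

**Theorem 6.1.** *For every $d\ge2$, there is a strictly convex least squares problem, with rational data of size polynomial in $d$, on which BFS performs more than $2^d/3$ iterations. One may take $B=\mathbb{R}^{2d}_+$ and $s=d+1$, starting from $\mathbf{0}$. One may also take $B=\Delta_{2d+1}$ and $s=d+2$, starting from a vertex.*

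*Proof.* Index the variables by $(i,\tau)\in[d]\times\{-1,1\}$. Let $\mathbf{A}\in\mathbb{R}^{d\times2d}$ have the columns $\mathbf{e}_i-2\tau\mathbf{e}_{i+1}$, where $\mathbf{e}_{d+1}=\mathbf{0}$. Set $b_i=4^i$, $\mathbf{G}=\operatorname{diag}(4^{-i})$, $c_{(d,\tau)}=\tau$, and $c_{(i,\tau)}=0$ for $i<d$. With $\varepsilon=2^{-5d-4}$, define

$$f(\mathbf{x})=\tfrac12\|\mathbf{G}^{1/2}(\mathbf{A}\mathbf{x}-\mathbf{b})\|^2+\tfrac12\|\varepsilon\mathbf{x}+\mathbf{c}\|^2.$$

For $\sigma\in\{-1,1\}^d$, let $J=J(\sigma)=\{(i,\sigma_i):i\in[d]\}$ and $\pi_i=\sigma_i\sigma_{i+1}\cdots\sigma_d$. Let $\mathbf{x}=\mathbf{x}(\sigma)$ minimize $f$ over all vectors supported in $J$, and put $\boldsymbol{\lambda}=\mathbf{G}(\mathbf{b}-\mathbf{A}\mathbf{x})/\varepsilon$. Then

$$\mathbf{A}_J\mathbf{x}_J=\mathbf{b}-\varepsilon\mathbf{G}^{-1}\boldsymbol{\lambda},\qquad\mathbf{A}_J^T\boldsymbol{\lambda}=\mathbf{c}_J+\varepsilon\mathbf{x}_J.\tag{6.1}$$

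If $\varepsilon$ is replaced by $0$, the solution of (6.1) is

$$\bar x_1=4,\qquad\bar x_i=4^i+2\sigma_{i-1}\bar x_{i-1},\qquad\bar\lambda_i=2^{d-i}\pi_i.$$

By induction, $\bar x_i$ is an integer with $0<\bar x_i<2\cdot4^i$.

The inverses of $\mathbf{A}_J$ and $\mathbf{A}_J^T$ have $l_\infty$ operator norm at most $2^d$. With $\boldsymbol{\xi}=(\mathbf{x}_J,\boldsymbol{\lambda})$, system (6.1) therefore reads $\boldsymbol{\xi}=\bar{\boldsymbol{\xi}}+\varepsilon\mathbf{M}\boldsymbol{\xi}$, where $\|\mathbf{M}\|_\infty\le8^d$ and $\|\bar{\boldsymbol{\xi}}\|_\infty\le2\cdot4^d$. It follows that $\|\boldsymbol{\xi}-\bar{\boldsymbol{\xi}}\|_\infty\le4\varepsilon\cdot32^d=1/4$. In particular, $\mathbf{x}(\sigma)$ is positive on $J$. Outside $J$, the gradient equals $\varepsilon(\mathbf{c}-\mathbf{A}^T\boldsymbol{\lambda})$, and hence

$$\left|\varepsilon^{-1}\nabla_{(i,-\sigma_i)}f(\mathbf{x}(\sigma))+2^{d-i+1}\pi_i\right|\le\tfrac34.\tag{6.2}$$

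Suppose that BFS is at $\mathbf{x}(\sigma)$ and that $\nu(\sigma)=\sum_{j:\pi_j=1}2^{j-1}$ is positive. By (6.2), BFS adds the index $(i,-\sigma_i)$, where $i$ is the least index with $\pi_i=1$. Let $\sigma'$ be obtained by flipping $\sigma_i$, so that the new super support is $J(\sigma)\cup J(\sigma')$. At $\mathbf{x}(\sigma')$, the gradient vanishes on $J(\sigma')$, and by (6.2) it is positive at the remaining index of this super support. Thus $\mathbf{x}(\sigma')$ is the next iterate. The flip reverses exactly $\pi_1,\ldots,\pi_i$, so $\nu(\sigma')=\nu(\sigma)-1$.

At the origin, $-\nabla f(\mathbf{0})=\mathbf{A}^T\mathbf{1}-\varepsilon\mathbf{c}$. Its entries are $1-2\tau$ for $i<d$ and $1-\varepsilon\tau$ for $i=d$. The first super support is therefore $J(-\mathbf{1})\cup\{(d,1)\}$, and by (6.2) the first iterate is $\mathbf{x}(-\mathbf{1})$. Since

$$\nu(-\mathbf{1})=2^{d-2}+2^{d-4}+\cdots=\lfloor2^d/3\rfloor,$$

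the claim for the orthant follows.

For the simplex, let $\rho=4^{d+1}$, which exceeds $\mathbf{1}^T\mathbf{x}(\sigma)$ for every $\sigma$. Minimize

$$f(\rho\mathbf{z})+\tfrac12(z_0+\mathbf{1}^T\mathbf{z}-1)^2$$

over $(z_0,\mathbf{z})\in\Delta_{2d+1}$, starting from $(1,\mathbf{0})$. The second term makes the objective strictly convex, and it vanishes on the simplex together with its gradient. BFS then visits the same points scaled by $1/\rho$, with $z_0>0$ throughout. □

On these instances, Algorithm 1 solves $O(d\log d)$ convex problems.

### 6.2 The Role of Symmetry and Differentiability

**Theorem 6.2.** *Computing a local minimizer of (P) is NP-hard in each of the following settings, although $\mathbf{0}$ is feasible and a global minimizer exists.*

*(a) $f$ is the squared distance from a point, and $B$ is a polyhedral cone that need not be symmetric.*

*(b) $B=\mathbb{R}^n$, and $f$ is strongly convex and piecewise quadratic but need not be differentiable.*

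*Proof.* Consider the NP-complete problem of deciding whether a graph $(V,E)$ with $E\neq\emptyset$ has a vertex cover of size at most $\kappa$, where $1\le\kappa<|V|$.

(a) Take $s=\kappa+1$, $f(x_0,\mathbf{x})=(x_0-1)^2+\|\mathbf{x}\|^2$ and

$$B=\{(x_0,\mathbf{x})\ge\mathbf{0}:x_u+x_v\ge x_0\text{ for all }uv\in E\}.$$

A feasible point with $x_0>0$ yields the cover $I_1(\mathbf{x})$, of size at most $\kappa$. A nonzero point with $x_0=0$ is not a local minimizer, since scaling it down decreases $f$. If a cover of the required size exists, with indicator vector $\mathbf{d}$, then $(1,\mathbf{d})$ is a feasible descent direction at the origin. Hence any local minimizer is nonzero if and only if such a cover exists.

(b) Take $s=\kappa$ and $f(\mathbf{x})=\|\mathbf{x}\|^2-\min_{uv\in E}(x_u+x_v)$. By the same scaling argument, the minimum in this expression is positive at any nonzero local minimizer, whose support is therefore a cover. The indicator vector of a cover of size at most $\kappa$ is again a feasible descent direction at the origin. □
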